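# The Diffusion Spectrum Determines the Sample Complexity Exponent of Generation and Guidance

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the singular values of the denoising operator determine how much data is needed to learn a diffusion model. Take any distribution on the ball of radius $\sqrt d$ in $\mathbb R^d$ and fix a noise level. After discarding a set of negligible mass, let $K$ be the number of singular values of the conditional expectation operator that are not exponentially small in $d$. We prove that $Ke^{o(d)}$ samples suffice to learn the noisy distribution in total variation, together with its score. The same holds for each conditional of probability $e^{-o(d)}$. The estimator is given neither the singular functions nor a parametric model, and we assume no smoothness, isoperimetry or manifold structure. We prove a matching lower bound for every individual distribution: learning its conditionals takes $Ke^{-o(d)}$ samples, even when the unconditional model is known exactly. The upper bound rests on a structure theorem. After noise, a distribution with $K$ modes is close to a mixture of $Ke^{o(d)}$ Lipschitz images of a Gaussian.

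## 1 Introduction

Diffusion models learn distributions in many thousands of dimensions, although a general distribution requires exponentially many samples even after Gaussian smoothing. Existing explanations place the data in a favorable class, such as smooth densities, manifolds or mixtures. Each class gives a sufficient condition. None identifies the property of an arbitrary distribution that decides how hard it is to learn.

Spectral Guidance (Moreira et al., 2026) suggests a candidate. It expands guidance signals in the singular functions of the operator $T_t$ that maps a function of the clean data to its posterior mean. Few large singular values then mean that few coefficients are needed to steer a given model. But the singular functions depend on the unknown distribution and may themselves be complicated. A low-rank operator might therefore still be hard to learn.

We prove that, at the exponential scale, it never is. If $K$ counts the modes that survive noise level $t$, then the sample complexity $n$ of the distribution and its conditionals satisfies

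$$\log n=\log K+o(d).$$

Section 4 gives the exact statement. In particular, a distribution and its conditionals escape the curse of dimensionality if and only if the number of modes is subexponential.

The main obstacle is that the score of a general distribution can change abruptly. We show that, at a suitable noise level and on a suitable part of the data, posterior means are stable under every reweighting of the joint law by a small exponential factor. This lets us replace the score by a Lipschitz one. Langevin dynamics then produces simple pieces of the distribution, and the spectrum forces these pieces to be large.

We make three contributions:

- **Upper bound.** One estimator learns every distribution, and each of its conditionals, from $Ke^{o(d)}$ samples (Theorem 4.2).
- **Lower bound.** The exponent is optimal for every distribution, even if the unconditional model is supplied (Theorem 4.3).
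- **Structure.** Few modes imply a decomposition into few approximate Lipschitz generators (Theorem 5.1).

## 2 Related Work

**Sample complexity of diffusion models.** Minimax rates over smoothness classes deteriorate with the dimension (Oko et al., 2023; Wibisono et al., 2024). Gatmiry et al. (2024) obtain quasi-polynomial bounds for Gaussian mixtures whose means lie in few small balls. Baliga (2026) treats densities with bounded log-Hessian whose posterior covariance is bounded at every noise level and observation. For that class, the score at fixed noise costs $\exp(\Theta(\log^2d))$ samples, and dropping the covariance condition admits exponentially hard families. These rates are finer than ours where they apply.

**Memorization.** Biroli et al. (2024) and Hunt et al. (2026) study denoisers built from the empirical measure with exponentially many samples. The latter locate the memorization transition where $\log n$ equals a mutual information. This threshold concerns a particular family of estimators. Ours concerns all estimators and can be exponentially smaller (Appendix B).

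**Spectra and metastable states.** The squared singular values of $T_t$ are the principal inertia components of the channel (Calmon et al., 2014). Counting metastable states by slow modes is an idea from statistical physics (Biroli & Kurchan, 2001). Koehler et al. (2024) show that a chain with $K$ slow modes mixes when started from about $K$ data points, provided the chain is known or can be estimated. We must learn the chain as well. Our lower bound adapts the argument of Arora et al. (2010), which finds a small non-expanding set from many large eigenvalues.

**Measure decompositions.** Eldan (2020), Austin (2020) and El Alaoui & Montanari (2022) split a measure into weakly correlated or concentrated pieces. We borrow the device of choosing a good scale by pigeonhole. We also use the pathwise information–estimation identity (Venkat & Weissman, 2012), and the fact that Langevin dynamics reaches small Fisher information without mixing (Balasubramanian et al., 2022).

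To our knowledge, no earlier result identifies the sample complexity exponent for an arbitrary bounded distribution.

## 3 Preliminaries

**Diffusion models.** A *prior* is a probability measure on $\mathbb B=\{x\in\mathbb R^d:|x|\le\sqrt d\}$, a ball that contains $[-1,1]^d$. Let $\gamma_t$ be the density of $\mathcal N(0,tI)$, and write $\mu_t=\mu*\gamma_t$ for any measure $\mu$. For $X_0\sim p$, the noisy sample $X_t=X_0+\sqrt tZ$ has density $p_t$. This is the DDPM forward process after rescaling, with $t=(1-\bar\alpha)/\bar\alpha$.

**Conditional expectation operator.** Define $T_t:L^2(p)\to L^2(p_t)$ by $T_tf=\mathbb E[f(X_0)\mid X_t=\cdot\,]$. It is a Hilbert–Schmidt contraction (see (9)), so

$$T_tf=\sum_{k\ge1}\sigma_{t,k}\langle f,\psi_{t,k}\rangle\,\phi_{t,k},\qquad 1=\sigma_{t,1}\ge\sigma_{t,2}\ge\cdots,$$

for orthonormal systems $\psi_{t,k}$ and $\phi_{t,k}$. We write $\sigma_{t,k}(p)$ to show the prior.

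**Guidance.** The conditionals $p(\cdot\mid y)$ for labels $y$ of probability at least $e^{-\eta d}$ form the set

$$\mathcal C_\eta(p)=\{q\text{ a prior}:\ q\le e^{\eta d}p\},$$

which contains $p$. For $q=p(\cdot\mid y)$, the guidance field is $\nabla\log p_t(y\mid\cdot)=\nabla\log q_t-\nabla\log p_t$.

**Notation.** We write $p|_S=p(\cdot\mid S)$ and $\mathrm{FI}(\nu\|\pi)=\int|\nabla\log(\nu/\pi)|^2d\nu$, and $W_2$ for the quadratic Wasserstein distance. "For large $d$" means for $d\ge d_0$, where $d_0$ depends only on the fixed real parameters, never on a prior, on $K$ or on $n$.

## 4 Spectral Characterization of Sample Complexity

### 4.1 Counting Modes

An isolated outlier can contribute a large singular value however small its mass is. We therefore allow a negligible set to be discarded.

**Definition 4.1 (Spectral count).** For $\kappa>0$, let $K_t(p,\kappa)$ be the least $K$ for which some Borel set $S$ satisfies

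$$p(S)\ge1-e^{-\kappa d}\qquad\text{and}\qquad\sigma_{t,K+1}(p|_S)\le e^{-\kappa d}.$$

The count is nondecreasing in $\kappa$. It is at most the number of singular values of $T_t$ above $e^{-\kappa d}$.

### 4.2 Matching Bounds

**Theorem 4.2 (Upper bound).** *For all $t,\kappa,\varepsilon>0$ there is $\eta>0$ such that the following holds for large $d$. For each $n$ there is a prior-valued estimator $\hat q$, depending only on $(t,\kappa,\varepsilon,d,n)$, such that for every prior $p$ with*

$$n\ge e^{\varepsilon d}K_t(p,\kappa)$$

*and every $q\in\mathcal C_\eta(p)$, given $n$ independent samples from $q_t$,*

$$\mathbb E\,\mathrm{TV}(\hat q_t,q_t)\le e^{-\eta d}.$$

**Theorem 4.3 (Lower bound).** *For all $t,\eta>0$ and $\varepsilon\in(0,1)$ there is $\kappa>0$ such that the following holds for large $d$. Let $p$ be any prior and let*

$$1\le n\le e^{-\varepsilon d}K_t(p,\kappa).$$

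*For every estimator $\hat P$, which may depend on $p$, there is $q\in\mathcal C_\eta(p)$ such that, given $n$ independent clean samples from $q$,*

$$\mathbb E\,\mathrm{TV}(\hat P,q_t)\ge1-\varepsilon.$$

The proofs are in Appendices A.4 and A.5. A lower bound for an individual $p$ must involve a family of targets, since one known distribution needs no samples. Both theorems use the family of conditionals.

For a sequence of priors $p^{(d)}$, define the *spectral exponent*

$$\Sigma_t=\lim_{\kappa\downarrow0}\ \limsup_{d\to\infty}\ \frac1d\log K_t(p^{(d)},\kappa).$$

The two theorems immediately give a threshold.

**Corollary 4.4 (Sharp threshold).** *Let $n=\lceil e^{Rd}\rceil$ with $R\ge0$.*

1. *If $R>\Sigma_t$, then for some $\eta>0$ an estimator from Theorem 4.2 has vanishing error, uniformly over $\mathcal C_\eta(p^{(d)})$.*
2. *If $R<\Sigma_t$, then for every $\eta>0$ the minimax error over $\mathcal C_\eta(p^{(d)})$ has limit superior $1$, even when $p^{(d)}$ is known.*

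Thus, for worst-case conditions, training from scratch has the same exponent as adapting a perfect pretrained model.

### 4.3 Scores and Guidance Fields

**Proposition 4.5.** *For all priors $q,\hat q$ and all $u\ge t$,*

$$\mathrm{FI}(q_u\|\hat q_u)\le C_t\,d\,\sqrt{\mathrm{TV}(q_t,\hat q_t)}.$$

The estimator therefore recovers the score at every noise level $u\ge t$ with exponentially small total error. Now apply it to $n$ samples from $p$ and to $n$ samples from some $q\in\mathcal C_{\eta/4}(p)$. The difference of the estimated scores approximates the guidance field, with expected squared $L^2(q_u)$ error at most $4C_td\,e^{-\eta d/4}$.

## 5 Learning from the Spectrum

### 5.1 Decomposition into Generators

Call a prior $\rho$ *$(L,\delta)$-simple at noise $s$* if

$$W_2\big(\rho_s,\ \mathrm{law}\,F(G)\big)\le\delta\sqrt d$$

for an $L$-Lipschitz map $F$ and a standard Gaussian vector $G$ of dimension at most $Ld$.

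**Theorem 5.1 (Structure).** *Fix $t,\kappa>0$, $0<\zeta\le\min\{1,\kappa/4\}$ and $\delta\in(0,1)$. There is $L=L(t,\zeta,\delta)$ such that the following holds for large $d$. Suppose $\sigma_{t,K+1}(p)\le e^{-\kappa d}$, and put $N=\lceil Ke^{9\zeta d}\rceil$. Then every $q\in\mathcal C_{\zeta/2}(p)$ can be written as*

$$q=\frac1N\sum_{i=1}^m\rho^i+q',\qquad m\le N,\tag{1}$$

*where each $\rho^i$ is $(L,\delta)$-simple at noise $te^{-\zeta}$, and $q'\ge0$ has mass at most $e^{-\zeta d/2}$.*

### 5.2 The Estimator

An error of $\delta\sqrt d$ in $W_2$ says nothing directly about total variation. We close this gap by using the spectrum a second time. The estimator is built in four steps, and only the last uses data.

1. **Envelopes.** Each simple piece has a description of polynomial length. Hence a finite list of functions of small exponential mass nearly dominates all targets.
2. **Reference models.** Under each envelope, a few low-rank priors nearly dominate all the other targets. Every target becomes a sum of guided versions of these references.
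3. **Spectral expansion.** Each guided version is expanded in the singular functions of its reference, multiplied by polynomials. Discretizing the coefficients gives a cover in total variation.
4. **Selection.** The minimum-distance estimator picks an element of the cover.

## 6 Limitations

**Exponential scale.** We fix the noise level and determine the sample complexity up to $e^{o(d)}$. The results do not distinguish polynomial from subexponential cost, and our values of $d_0$ are very large.

**Computation.** The estimator is an exhaustive search. We make no claim about networks trained by gradient descent.

**Restricted conditions.** The lower bound ranges over all conditions. A small family of semantic labels may be much easier to learn from a pretrained model.

## 7 Conclusion

The spectrum used in Spectral Guidance to steer a trained model also measures the difficulty of training it. For every bounded distribution and every fixed noise level, the number of surviving modes gives the exact exponential rate of the sample complexity of the distribution and its conditionals.

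## References

- Ambrosio, L., Gigli, N., Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2008.
- Arora, S., Barak, B., Steurer, D. Subexponential algorithms for unique games and related problems. FOCS, 2010.
- Austin, T. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 2020.
- Balasubramanian, K., Chewi, S., Erdogdu, M., Salim, A., Zhang, S. Towards a theory of non-log-concave sampling. COLT, 2022.
- Baliga, K. Learning a distribution can be exponentially easier than learning its score. arXiv:2612.27425, 2026.
- Biroli, G., Bonnaire, T., de Bortoli, V., Mézard, M. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
- Biroli, G., Kurchan, J. Metastable states in glassy systems. *Phys. Rev. E*, 2001.
- Calmon, F., Varia, M., Médard, M. An exploration of the role of principal inertia components in information theory. arXiv:1405.1472, 2014.
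- Chen, Y., Chewi, S., Salim, A., Wibisono, A. Improved analysis for a proximal algorithm for sampling. COLT, 2022.
- Devroye, L., Lugosi, G. *Combinatorial Methods in Density Estimation.* Springer, 2001.
- El Alaoui, A., Montanari, A. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
- Eldan, R. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Relat. Fields*, 2020.
- Gatmiry, K., Kelner, J., Lee, H. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.
- Hunt, H., Kamb, M., Ganguli, S. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041, 2026.
- Koehler, F., Lee, H., Vuong, T.-D. Efficiently learning and sampling multimodal distributions with data-based initialization. Preprint, 2024.
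- Moreira, G., Marques, M., Costeira, J. P., Xiong, C. Spectral guidance for flexible and efficient control of diffusion models. arXiv:2605.28900, 2026.
- Oko, K., Akiyama, S., Suzuki, T. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
- Venkat, K., Weissman, T. Pointwise relations between information and estimation in Gaussian noise. *IEEE Trans. Inf. Theory*, 2012.
- Wibisono, A., Wu, Y., Yang, K. Y. Optimal score estimation via empirical Bayes smoothing. COLT, 2024.

## A Theoretical Results

The proofs proceed as follows.

- **A.1** shows that posterior means are stable under reweighting.
- **A.2** builds Lipschitz generators with small relative Fisher information.
- **A.3** uses the spectrum to prove Theorem 5.1.
- **A.4–A.6** prove Theorem 4.2, Theorem 4.3 and Proposition 4.5.

Auxiliary symbols are local to each proof. We use five standard facts.

**(F1)** For nonzero finite measures $\mu,\rho$ on $\mathbb B$, Tweedie's formula shows that $\log(\mu_u/\rho_u)$ is $(2\sqrt d/u)$-Lipschitz. By Gaussian concentration, its value at $x+\sqrt uZ$ exceeds its mean by $rd$ with probability at most $e^{-r^2ud/8}$. The same holds for the lower tail.

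**(F2)** Call $U$ *$v$-subgaussian* under $P$ if $\mathbb E_Pe^{\lambda U}\le e^{\lambda^2v/2}$ for all real $\lambda$. If $Q\le e^bP$ is a probability measure, Jensen's inequality then gives $|\mathbb E_QU|\le\sqrt{2vb}$.

**(F3)** $\mathbb E_Q\log_+(dQ/dP)\le\mathrm{KL}(Q\|P)+1$.

**(F4)** For $g=\gamma_s(\cdot-x)$, the inequalities of Talagrand and Gross give $W_2^2(\nu,g)\le2s\,\mathrm{KL}(\nu\|g)\le s^2\,\mathrm{FI}(\nu\|g)$.

**(F5)** By joint convexity, $\mathrm{KL}(\mu*\gamma_w\|\nu*\gamma_w)\le W_2^2(\mu,\nu)/(2w)$.

### A.1 Stability of Posterior Means

**Lemma A.1.** *Given $0<s_1<s_2$ and $\alpha\in(0,1)$, there is $\beta>0$ with the following property. For every $d$ and every prior $q$, there are $s\in[s_1,s_2]$ and a set $A$ with $q(A)\ge\alpha/6$ such that*

$$\mathbb E_{Y\sim\pi}\big|\mathbb E_{Q^0}[X\mid Y]-\mathbb E_{Q^1}[X\mid Y]\big|^2\le12\alpha d$$

*whenever $Q^0,Q^1$ are probability measures on $A\times\mathbb R^d$ that have the same second marginal $\pi$ and are bounded by $e^{\beta d}\,q(dx)\gamma_s(y-x)\,dy$.*

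*Proof.* Under a law $P$, let $X\sim q$ and let $B$ be an independent Brownian motion. Put $\xi_u=uX+B_u$ and $m_u=\mathbb E[X\mid\xi_u]=\mathbb E[X\mid\xi_{[0,u]}]$. Constants $C$ depend only on $s_1,s_2,\alpha$.

**Choosing the noise level.** Split $[1/s_2,1/s_1]$ into consecutive intervals $J_0,\dots,J_N$ of equal length $w$, where $N=\lceil4/\alpha\rceil$. Define

$$R_i=\frac1w\int_{J_i}|X-m_u|^2du\in[0,4d],\qquad D_i(x)=\mathbb E[R_i\mid X=x].$$

By telescoping, some $j\ge1$ has $\mathbb E(D_{j-1}-D_j)(X)\le\alpha d$. Let $A=\{D_{j-1}-D_j\le2\alpha d\}$. The difference is at least $-4d$, so $q(A)\ge\alpha/(4+2\alpha)\ge\alpha/6$. Let $1/s$ be the common endpoint of $J_{j-1}$ and $J_j$, and put $Y=s\,\xi_{1/s}$. Then $(X,Y)$ has law $q(dx)\gamma_s(y-x)dy$.

**Two subgaussian variables.** The information density

$$\imath_u=\langle X,\xi_u\rangle-\tfrac u2|X|^2-\log\int e^{\langle x,\xi_u\rangle-u|x|^2/2}q(dx)$$

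satisfies, by Itô's formula,

$$d\imath_u=\tfrac12|X-m_u|^2du+\langle X-m_u,dB_u\rangle.$$

Given $X$, the variable $\imath_u$ is a $2\sqrt d$-Lipschitz function of $B_u$. The stochastic integral has conditional mean zero, and its integrand is bounded by $2\sqrt d$. Integrating over $J_i$ and centering given $X$ expresses $R_i-D_i(X)$ as a sum of three subgaussian terms. It is therefore $Cd$-subgaussian.

Next, $\bar B_u=\xi_u-\int_0^um_r\,dr$ is a Brownian motion in the filtration of $\xi$. For measurable $v:\mathbb R^d\to\mathbb B$, define

$$U_v=\frac1w\int_{J_j}\langle v(Y)-m_u,X-m_u\rangle\,du=\frac1w\int_{J_j}\langle v(Y)-m_u,\,d\bar B_u-dB_u\rangle.$$

On $J_j$ the integrand is adapted to $\xi$ and bounded by $2\sqrt d$. Hence $U_v$ is also $Cd$-subgaussian.

**Estimation error after reweighting.** Let $Q$ be a law of $(X,Y)$ with density at most $e^{\beta d}$ relative to its law under $P$. Extend it to $(X,B)$ using the same density. Put $v=\mathbb E_Q[X\mid Y=\cdot\,]$ and $\mathcal E(Q)=\mathbb E_Q|X-v(Y)|^2$. We have

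$$|X-v|^2\ge|X-m_u|^2-2\langle v-m_u,X-m_u\rangle.$$

Averaging over $J_j$ and applying (F2) gives

$$\mathcal E(Q)\ge\mathbb E_QD_j(X)-C\sqrt\beta\,d.\tag{2}$$

Under $Q$, given $(X,Y)$, the path $(\xi_u)_{u\le1/s}$ is still a Brownian bridge whose law depends only on $Y$. So for $u\in J_{j-1}$, $m_u$ is a randomized estimator based on $Y$. Therefore

$$\mathcal E(Q)\le\mathbb E_QR_{j-1}\le\mathbb E_QD_{j-1}(X)+C\sqrt\beta\,d.\tag{3}$$

**Conclusion.** Let $v^0,v^1$ be the posterior means under $Q^0,Q^1$, and let $\bar Q=(Q^0+Q^1)/2$. Apply (3) to $\bar Q$ and (2) to each $Q^i$. Since the marginals of $Y$ agree and $X\in A$,

$$\tfrac14\mathbb E_\pi|v^0-v^1|^2=\mathcal E(\bar Q)-\tfrac12\mathcal E(Q^0)-\tfrac12\mathcal E(Q^1)\le2\alpha d+2C\sqrt\beta\,d.$$

Choose $\beta$ with $2C\sqrt\beta\le\alpha$. ∎

### A.2 Generators with Small Fisher Information

**Lemma A.2.** *Given $0<s_1<s_2$ and $\alpha\in(0,1)$, there is $L$ such that the following holds for large $d$. For every prior $q$ there are $s\in[s_1,s_2]$, a prior $\mu\le(6/\alpha)q$, and a random variable $W$ indexing positive smooth densities $\nu_W$ and $L$-Lipschitz maps $F_W$, with input dimension at most $Ld$, such that*

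1. $\mathbb E\,\nu_W\le e^{\alpha d}\mu_s$;
2. $\mathbb E\,\mathrm{FI}(\nu_W\|\mu_s)\le(2+24/s_1^2)\,\alpha d$;
3. $\mathbb E\,W_2^2(\nu_W,\mathrm{law}\,F_W(G))\le\alpha d$.

*Proof.* Take $\beta,s,A$ from Lemma A.1 and let $\mu=q|_A$.

**A smooth surrogate.** Write $\mu_s=\gamma_se^\varphi$, where

$$\varphi(y)=\log\int e^{(\langle x,y\rangle-|x|^2/2)/s}\mu(dx).$$

This function is smooth and convex. The posterior $\mu^y$ has mean $s\nabla\varphi(y)$, so $|\nabla\varphi|\le\sqrt d/s$. Put $\lambda=s_1^2\min\{\alpha,\beta\}/4$. Consider the Moreau envelope

$$\varphi_\lambda(y)=\min_z\{\varphi(z)+|y-z|^2/(2\lambda)\},$$

and call the minimizer $y^*$. The envelope is smooth, and

$$\nabla\varphi_\lambda(y)=\nabla\varphi(y^*)=\frac{y-y^*}\lambda,\qquad0\preceq\nabla^2\varphi_\lambda\preceq\frac I\lambda,\qquad0\le\varphi-\varphi_\lambda\le\frac{\lambda d}{2s^2}.$$

Let $\pi\propto\gamma_se^{\varphi_\lambda}$. Then $\pi\le e^{\lambda d/(2s^2)}\mu_s$. Since $|y-y^*|\le\lambda\sqrt d/s$, we also have $\mu^{y^*}\le e^{2\lambda d/s^2}\mu^y$.

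Thus $Q^0=\pi(dy)\mu^y(dx)$ and $Q^1=\pi(dy)\mu^{y^*}(dx)$ have density at most $(6/\alpha)e^{3\lambda d/s^2}\le e^{\beta d}$ relative to $q(dx)\gamma_s(y-x)dy$. Lemma A.1 gives

$$\mathrm{FI}(\pi\|\mu_s)=\mathbb E_\pi|\nabla\varphi(Y^*)-\nabla\varphi(Y)|^2\le12\alpha d/s^2.\tag{4}$$

**Langevin dynamics.** Let $V=-\log\pi$. Its gradient is $\Lambda$-Lipschitz with $\Lambda=\max\{1/s_1,1/\lambda\}$. Integration by parts gives $\mathbb E_\pi|\nabla V|^2=\mathbb E_\pi\Delta V\le d/s$. Since $y=s\nabla V+s\nabla\varphi_\lambda$, it follows that $\mathbb E_\pi|Y|^2\le2(1+s)d$.

Let $\nu^u_y$ be the law at time $u$ of the solution of

$$dY_u=-\nabla V(Y_u)\,du+\sqrt2\,dB_u,\qquad Y_0=y,$$

and let $W\sim\pi$. By stationarity, $\mathbb E\nu_W^u=\pi$. This gives the first claim at any time $u$.

On $[0,1]$, the path $Y_u+(1-u)(y'-y)$ starts at $y'$ and ends at $Y_1$. Its drift differs from the Langevin drift by at most $(1+\Lambda)|y-y'|$. Girsanov's theorem yields $\mathrm{KL}(\nu_y^1\|\nu_{y'}^1)\le(1+\Lambda)^2|y-y'|^2/4$. By convexity,

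$$\mathbb E\,\mathrm{KL}(\nu^1_W\|\pi)\le C'd,\qquad C'=(1+\Lambda)^2(1+s_2).$$

Entropy dissipation (Ambrosio et al., 2008, Chapter 11) gives

$$\int_1^\infty\mathrm{FI}(\nu_y^u\|\pi)\,du\le\mathrm{KL}(\nu_y^1\|\pi).$$

So some $\tau\in[1,1+C'/\alpha]$ has $\mathbb E\,\mathrm{FI}(\nu_W^\tau\|\pi)\le\alpha d$. Set $\nu_W=\nu_W^\tau$. The second claim follows from (4), from $\mathbb E\nu_W=\pi$, and from $|a+b|^2\le2|a|^2+2|b|^2$.

**A finite-dimensional generator.** Let $\hat B$ be the piecewise linear interpolation of $B$ on $N$ equal steps of $[0,\tau]$. Let $\hat Y$ solve the same equation driven by $\hat B$, with $\hat Y_0=Y_0=W$. Then $\hat Y_\tau=F_W(G)$, where $G\in\mathbb R^{Nd}$ lists the normalized increments.

Changing $G$ to $G'$ moves $\hat B$ by at most $\sqrt\tau|G-G'|$, uniformly in time. By Grönwall's inequality, $F_W$ is $\sqrt{2\tau}e^{\Lambda\tau}$-Lipschitz. Since $\hat B_\tau=B_\tau$, the same inequality gives

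$$|Y_\tau-\hat Y_\tau|\le\sqrt2\,\Lambda e^{\Lambda\tau}\int_0^\tau|B_u-\hat B_u|\,du.$$

Finally, $\mathbb E|B_u-\hat B_u|^2\le d\tau/(4N)$. A large $N$, independent of $d$ and $q$, proves the third claim. ∎

### A.3 Proof of the Structure Theorem

**Proposition A.3 (One large piece).** *With the parameters and hypothesis of Theorem 5.1, for every $q\in\mathcal C_\zeta(p)$ there is a prior $\rho\le Ke^{8\zeta d}q$ that is $(L,\delta)$-simple at noise $te^{-\zeta}$.*

*Proof.* Apply Lemma A.2 to $q$ on $[te^{-2\zeta},te^{-\zeta}]$, with $\alpha\le\zeta/2$ sufficiently small in terms of $t,\zeta,\delta$. Suppressing the dependence on $W$, define

$$f=\nu_W/\mu_s,\qquad r=f*\gamma_s,\qquad Q(dx,dy)=f(y)\gamma_s(y-x)\,\mu(dx)\,dy.$$

The marginals of $Q$ are $r\mu$ and $\nu_W$. Given $X=x$, the law of $Y$ has density $f/r(x)$ relative to $\gamma_s(\cdot-x)$. Put $J=\mathrm{FI}(\nu_W\|\mu_s)$. Applying (F4) given $X$ and averaging gives

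$$\mathbb E_Q\log\frac{f(Y)}{r(X)}\le\frac{sJ}2,\qquad W_2\big(\nu_W,(r\mu)_s\big)\le s\sqrt J.\tag{5}$$

**Fixing $W$.** Let

$$H=\{x:r(x)>Ke^{7\zeta d}\},\qquad H'=\{y:p_t(y)>e^{\zeta d}\mu_s(y)\}.$$

The first claim of Lemma A.2 gives $\mathbb E\,r(x)\le e^{\alpha d}$ for every $x$. It also gives $\mathbb E\,\nu_W(H')\le e^{\alpha d}\mu_s(H')\le e^{(\alpha-\zeta)d}$. By Markov's inequality and a union bound, we can fix $W$ such that

$$\sum_{k\le K}\int_H\psi_{t,k}^2\,dp\le5e^{(\alpha-7\zeta)d},\qquad\nu_W(H')\le5e^{(\alpha-\zeta)d},$$

$$J\le C_t\alpha d,\qquad W_2^2(\nu_W,\mathrm{law}\,F_W(G))\le5\alpha d.$$

**The spectrum bounds the density.** We claim that $Q(X\in H)\le b:=\delta^2/16$. Let $\omega=d\mu/dp\le(6/\alpha)e^{\zeta d}$, and consider

$$g=\sqrt{r\omega}\,\mathbf 1_H\in L^2(p),\qquad h=\sqrt{\nu_W/p_t}\in L^2(p_t).$$

Both have norm at most one. By Cauchy–Schwarz, $\langle g,\psi_{t,k}\rangle^2\le\int_H\psi_{t,k}^2dp$. Hence

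$$\langle h,T_tg\rangle\le\sqrt5\,e^{(\alpha-7\zeta)d/2}+e^{-\kappa d}\le4e^{-3\zeta d}.\tag{6}$$

On the other hand,

$$\langle h,T_tg\rangle=\mathbb E_Q\left[\frac{\mathbf 1_H(X)}{\sqrt{\omega(X)}}\cdot\frac{\gamma_t(Y-X)}{\gamma_s(Y-X)}\cdot\sqrt{\frac{r(X)}{f(Y)}\cdot\frac{\mu_s(Y)}{p_t(Y)}}\right].$$

The Gaussian ratio is at least $(s/t)^{d/2}\ge e^{-\zeta d}$. The last factor is at least $e^{-\zeta d}$, unless $f(Y)/r(X)>e^{\zeta d}$ or $Y\in H'$. By (5) and (F3), these exceptions have probability at most

$$\frac{sJ/2+1}{\zeta d}+5e^{-\zeta d/2}\le\frac b2$$

for small $\alpha$ and large $d$. If the claim failed, we would get

$$\langle h,T_tg\rangle\ge\tfrac b2\sqrt{\alpha/6}\;e^{-5\zeta d/2},$$

which contradicts (6) for large $d$.

**Conclusion.** Let $\rho=(r\mu)|_{H^c}$. Then $\rho\le2Ke^{7\zeta d}\mu\le Ke^{8\zeta d}q$. Also $\mathrm{TV}(\rho,r\mu)\le b$, so $W_2(\rho,r\mu)\le2\sqrt{bd}=\delta\sqrt d/2$. For small $\alpha$, (5) gives

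$$W_2(\rho_s,\mathrm{law}\,F_W(G))\le\tfrac12\delta\sqrt d+s\sqrt J+\sqrt{5\alpha d}\le\delta\sqrt d.$$

Add independent Gaussian noise of variance $te^{-\zeta}-s$ to both laws. This does not increase $W_2$, and it increases $L$ by at most $1+\sqrt t$. ∎

*Proof of Theorem 5.1.* Start with the remainder $q'=q$. While its mass exceeds $e^{-\zeta d/2}$, its normalization lies in $\mathcal C_\zeta(p)$. Proposition A.3 then supplies a simple prior

$$\rho\le Ke^{8.5\zeta d}q'\le\tfrac12Nq'.$$

Subtract $\rho/N$ from $q'$. Each step removes mass $1/N$, so the process stops within $N$ steps. ∎

The spare factor of two shows that we may instead subtract $\rho'/N$ for any prior $\rho'\le2\rho$. We use this variant below.

### A.4 Proof of the Upper Bound

**Lemma A.4 (Simple priors have short descriptions).** *Fix $L,s>0$ and $\delta\in(0,1)$. For large $d$ there is a set $\mathcal N$ of at most $\exp(d^C)$ priors, with $C=C(L,\delta,s)$, such that every prior $\rho$ that is $(L,\delta)$-simple at noise $s$ satisfies $W_2(\rho_s,g_s)\le6\delta\sqrt d$ for some $g\in\mathcal N$.*

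*Proof.* Let $F$ be a generator for $\rho$, with input dimension padded to $\lfloor Ld\rfloor$. Then $\|F(G)\|_{L^2}\le(1+\sqrt{1+s})\sqrt d$ and $\|\nabla F\|_{\rm HS}^2\le L^2d$. Truncate its Hermite expansion at degree $k=\lceil L^2/\delta^2\rceil$. The squared error is at most $\mathbb E\|\nabla F\|_{\rm HS}^2/k\le\delta^2d$.

The truncations lie in a ball of radius $O(\sqrt d)$ in a space of dimension at most $d(Ld+1)^k$. This ball has a $\delta\sqrt d$-net of size $\exp(d^C)$. Each $\rho_s$ is within $3\delta\sqrt d$ of the law generated by some net point. For each net point that occurs, keep one corresponding $\rho$. ∎

The next lemma extends the truncation bound of Moreira et al. (2026) to guidance signals that depend on a noisy sample.

**Lemma A.5 (Spectral expansion).** *Let $\sigma_{t,K+1}(p)\le e^{-\kappa d}$, let $0<u<t$, and put $N_j=\binom{d+j}j$. There is a subspace $\mathcal V\subset L^1(\mathbb R^d)$ of dimension at most $KN_j$ such that, whenever $|h|\le1$,*

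$$\mathrm{dist}_{L^1}\big((hp_u)*\gamma_{t-u},\ \mathcal V\big)\le(u/t)^{j/2}+\sqrt{N_j}\,e^{2\sqrt{jd/t}}e^{-\kappa d}.$$

*Proof.* Couple $X_u$ and $X_t=X_0+\sqrt tZ$ along the forward process. The function to be approximated is $p_t\cdot\mathbb E[\bar h(X_0,Z)\mid X_t=\cdot\,]$, where $\bar h=\mathbb E[h(X_u)\mid X_0,Z]$.

By Mehler's formula, truncating the Hermite expansion of $\bar h$ in $Z$ at degree $j$ costs at most $(u/t)^{j/2}$ in $L^2$. The truncation $\bar h_j(x,\cdot)$ has $L^2(\gamma_1)$ norm at most one for each $x$.

On polynomials of degree at most $j$, the derivative $\partial_v$ has $L^2(\gamma_1)$ operator norm at most $|v|\sqrt j$. So translation by $v$ has norm at most $e^{|v|\sqrt j}$. In terms of the orthonormal Hermite polynomials $H_a$, we obtain

$$\bar h_j\Big(x,\frac{y-x}{\sqrt t}\Big)=\sum_{|a|\le j}c_a(x)H_a(y/\sqrt t),\qquad\sum_ac_a(x)^2\le e^{2\sqrt{jd/t}}.$$

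The same translation bound gives $\|H_a(X_t/\sqrt t)\|_{L^2}\le e^{\sqrt{jd/t}}$.

The conditional expectation of $\bar h_j$ given $X_t=y$ is $\sum_aH_a(y/\sqrt t)\,T_tc_a(y)$. Replace each $T_tc_a$ by its rank-$K$ truncation. By Cauchy–Schwarz, the $L^1(p_t)$ error is at most

$$e^{\sqrt{jd/t}}e^{-\kappa d}\sum_a\|c_a\|_{L^2(p)}\le\sqrt{N_j}\,e^{2\sqrt{jd/t}}e^{-\kappa d}.$$

Take $\mathcal V=\mathrm{span}\{p_t\,H_a(\cdot/\sqrt t)\,\phi_{t,k}:|a|\le j,\ k\le K\}$. ∎

*Proof of Theorem 4.2.*

**Parameters.** Put $\zeta=\min\{1,\kappa/4,\varepsilon/20\}$, $s=te^{-\zeta}$ and $u=(s+t)/2$. Take $j=\lceil\iota d\rceil$, with a constant $\iota>0$ so small that $N_je^{2\sqrt{jd/t}}\le e^{\zeta d}$ for large $d$. Lemma A.5 then gives dimension at most $Ke^{\zeta d}$ and error at most $e^{-cd}$, for a constant $c>0$. Next set

$$\theta=\min\{c/10,\zeta\},\qquad\eta=\min\{\theta,\ \zeta/8,\ \theta^2u/32\},\qquad\Delta=e^{-2\eta d}.$$

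Choose $\delta\in(0,1)$ with $18\delta^2/(u-s)\le\theta/4$. Take $L$ from Proposition A.3 and $\mathcal N$ from Lemma A.4.

Let $K=\lfloor ne^{-\varepsilon d}\rfloor$. If $K=0$, the theorem is vacuous. Otherwise, let $\mathcal F$ be the union of the sets $\mathcal C_{2\eta}(p)$ over all priors with $\sigma_{t,K+1}(p)\le e^{-\kappa d}$. We will cover $\{q_t:q\in\mathcal F\}$.

**Envelopes.** Let $\rho$ be simple, and let $g\in\mathcal N$ approximate it. By (F5), $\mathrm{KL}(\rho_u\|g_u)\le\theta d/4$. By (F3) and Markov's inequality, the set

$$H=\{x:\ \mathbb E\log(\rho_u/g_u)(x+\sqrt uZ)\le\theta d\}$$

has $\rho(H)\ge1/2$. Let $\rho'=\rho|_H\le2\rho$. By (F1), the set $\{\rho_u>e^{2\theta d}g_u\}$ has $\rho'_u$-mass at most $e^{-\theta^2ud/8}$. Therefore

$$\int(\rho_u'-2e^{2\theta d}g_u)_+\le e^{-\theta^2ud/8}.$$

Decompose $q\in\mathcal F$ as in (1), using the pieces $\rho'$. Let $g^1,g^2,\dots\in\mathcal N$ be the associated net points, and put $\Gamma=2e^{2\theta d}N^{-1}\sum_ig^i_u$. Then

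$$\int\Gamma\le2e^{2\theta d},\qquad\int(q_u-\Gamma)_+\le e^{-\zeta d/2}+e^{-\theta^2ud/8}\le\Delta.\tag{7}$$

There are at most $(|\mathcal N|+1)^N$ such envelopes $\Gamma$.

**Reference models.** Fix $\Gamma$, and let $\mathcal F_\Gamma$ be the set of members of $\mathcal F$ that satisfy (7). Select $q^1,q^2,\dots\in\mathcal F_\Gamma$ for as long as a new member can increase $\int\max_i\min\{q_u^i,\Gamma\}$ by more than $\Delta$. This stops after $m\le2e^{2\theta d}/\Delta\le2e^{4\theta d}$ steps. At that point, every $q\in\mathcal F_\Gamma$ satisfies

$$\int\Big(q_u-\sum_{i\le m}q_u^i\Big)_+\le2\Delta.$$

Let $p^i$ be a prior witnessing $q^i\in\mathcal F$. For $q\in\mathcal F_\Gamma$, define

$$h_i=\min\Big\{1,\frac{q_u}{\sum_lq_u^l}\Big\}\,\frac{q_u^i}{p_u^i}\in[0,e^{2\eta d}].$$

Then $\sum_ih_ip^i_u=\min\{q_u,\sum_iq_u^i\}$, and so

$$\Big\|q_t-\sum_{i\le m}(h_ip_u^i)*\gamma_{t-u}\Big\|_{L^1}\le2\Delta.\tag{8}$$

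**The cover.** Apply Lemma A.5 to each $p^i$. The errors sum to at most $me^{2\eta d}e^{-cd}\le2e^{-4\theta d}\le\Delta$. By (8), all $q_t$ with $q\in\mathcal F_\Gamma$ lie within $3\Delta$ of a single subspace of $L^1$, of dimension $D\le2Ke^{5\zeta d}$.

The ball of radius $2$ in this subspace has a $\Delta$-net of size at most $(5/\Delta)^D$. Take the union of these nets over $\Gamma$. Replace each net point by some $q_t$, $q\in\mathcal F$, within $L^1$ distance $4\Delta$, and discard it if there is none. The result covers $\{q_t:q\in\mathcal F\}$ to radius $4\Delta$ in total variation. Its size $M$ satisfies

$$\log M\le N\log(|\mathcal N|+1)+2Ke^{5\zeta d}\log(5/\Delta)\le Ke^{10\zeta d}.$$

**Selection.** Given $M$ candidate densities $f_i$ and $n$ samples from any density $f$, Yatracos's minimum-distance estimator returns a candidate $\hat f$ with

$$\mathbb E\,\mathrm{TV}(\hat f,f)\le3\min_i\mathrm{TV}(f_i,f)+C\sqrt{\log(2M)/n},$$

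where $C$ is absolute (Devroye & Lugosi, 2001, Chapters 6–7). Apply it to our cover.

Let $p,q$ be as in the theorem, and take $S$ from Definition 4.1. Then $K_t(p,\kappa)\le K$ and $q(S^c)\le e^{(\eta-\kappa)d}\le\Delta$. Also $q|_S\le2e^{\eta d}p|_S$, so $q|_S\in\mathcal F$. The expected error is thus at most $15\Delta+2Ce^{-\varepsilon d/4}\le e^{-\eta d}$. ∎

### A.5 Proof of the Lower Bound

For a prior $\mu$, the operator $T_t^*T_t$ is a symmetric Markov operator on $L^2(\mu)$. Its kernel satisfies

$$k(x,x')=\int\frac{\gamma_t(y-x)\gamma_t(y-x')}{\mu_t(y)}\,dy\le e^{4d/t}.\tag{9}$$

Indeed, convexity of $1/z$ gives $k(x,x)\le\int e^{|x-x''|^2/t}\mu(dx'')$. Cauchy–Schwarz handles $x\ne x'$.

**Lemma A.6 (Many modes give a recognizable small set).** *For $t>0$ and $a\in(0,1)$ there is $\kappa\in(0,a/2]$ such that the following holds for large $d$. If $\sigma_{t,K}(\mu)>e^{-\kappa d}$, then some set $A$ satisfies*

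$$e^{-C_1d}\le\mu(A)\le e^{ad}/K,\qquad\mathbb P\big(T_t\mathbf 1_A(X_t)\ge e^{-ad}\ \big|\ X_0\in A\big)\ge1-a.$$

*Here $X_0\sim\mu$ and $C_1=8/t+1$.*

*Proof.* Put $b=\min\{a/8,a^2t/256\}$, $\ell=\lceil16/(bt)\rceil$ and $\kappa=b/(16\ell)$. Write $T=T_t$.

**A slowly spreading density.** The functions $g_i^x=(T^*T)^{i-1}k(x,\cdot)$ are probability densities relative to $\mu$, bounded by $e^{4d/t}$. Since $\int\|g_\ell^x\|^2\mu(dx)=\sum_k\sigma_{t,k}^{4\ell}$, some $x$ has $\|g^x_\ell\|^2\ge Ke^{-bd/4}$.

The numbers $\|g_i^x\|^2$ are nonincreasing in $i$ and lie in $[1,e^{4d/t}]$. Hence, for some $i\le\ell$, the function $g=g_i^x$ satisfies

$$\|g\|^2\ge Ke^{-bd/4},\qquad\|Tg\|^2\ge\|g^x_{i+1}\|^2\ge e^{-bd/4}\|g\|^2.$$

**A level set.** Let $\lambda=e^{-bd/4}\|g\|^2/4$. Then $\|g\mathbf 1_{g\le\lambda}\|^2\le\lambda$, so $\|T(g\mathbf 1_{g>\lambda})\|\ge\sqrt\lambda$. Split $\{g>\lambda\}$ into $O(d)$ sets on which $g$ varies by at most a factor of two. One of them, $A_0$, has $\|T(g\mathbf 1_{A_0})\|\ge\sqrt\lambda/(Cd)$. Since $T$ preserves positivity, for large $d$ we get

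$$\|T\mathbf 1_{A_0}\|^2\ge e^{-bd}\mu(A_0),\qquad e^{-(8/t+b)d}\le\mu(A_0)\le1/\lambda\le e^{ad}/K.$$

The lower bound on $\mu(A_0)$ uses $g\le e^{4d/t}$ and $\|g\|\ge1$.

**From expectation to high probability.** Define

$$A=\{x\in A_0:\ \mathbb E\,T\mathbf 1_{A_0}(x+\sqrt tZ)\ge e^{-bd}/2\}.$$

This expectation is at most one, and its $\mu$-integral over $A_0$ is $\|T\mathbf 1_{A_0}\|^2$. So $\mu(A)\ge e^{-bd}\mu(A_0)/2\ge e^{-C_1d}$.

Fix $x\in A$ and put $U=\log T\mathbf 1_{A_0}(x+\sqrt tZ)\le0$. Then $U\ge-bd-\log4$ with probability at least $e^{-bd}/4$, which exceeds $e^{-a^2td/128}$. By (F1) with $r=a/4$, we have $\mathbb EU\ge-bd-\log4-ad/4$. A second application of (F1) gives $U\ge-bd-\log4-ad/2$, except with probability $e^{-a^2td/128}$.

Finally, conditioning on $X_t$ shows that

$$\mathbb P\big(X_0\in A,\ T\mathbf 1_A(X_t)<e^{-2bd}\,T\mathbf 1_{A_0}(X_t)\big)\le e^{-2bd}\mu(A_0)\le2e^{-bd}\mu(A).$$

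Outside these two exceptional events, $T\mathbf 1_A(X_t)\ge e^{-(3b+a/2)d}/4\ge e^{-ad}$. ∎

*Proof of Theorem 4.3.* Let $a=\min\{\varepsilon/10,\eta/4\}$, take $\kappa$ from Lemma A.6, and put $K=K_t(p,\kappa)$. By minimality, every $S$ with $p(S)\ge1-e^{-\kappa d}$ has $\sigma_{t,K}(p|_S)>e^{-\kappa d}$.

**Disjoint sets.** Start with $S_1=\mathbb B$. Apply Lemma A.6 to $p|_{S_i}$ to get $A_i\subset S_i$, and let $S_{i+1}=S_i\setminus A_i$. Stop once the removed mass exceeds $e^{-\kappa d}$. This takes finitely many steps, because

$$e^{-C_1d}/2\le p(A_i)\le e^{ad}/K.$$

**Decoding regions.** Let $p^y$ be the posterior of $X_0\sim p$ given $X_t=y$. Define

$$D_i=\{y:\ p^y(A_i)\ge e^{-ad}p^y(S_i)\ \text{ and }\ p^y(A_i)\ge a\,p(A_i)\}.$$

Given $X_0\in A_i$, the first condition fails with probability at most $a$, by the lemma. So does the second, by Bayes' rule. Hence $(p|_{A_i})_t(D_i)\ge1-2a$.

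If $y\in D_i$, then $p^y(S_{i+1})\le(1-e^{-ad})p^y(S_i)$, while $p^y(S_i)\ge ae^{-C_1d}/2$. Each $y$ therefore lies in at most $1+e^{ad}(C_1d+\log(2/a))\le e^{2ad}$ regions.

**A random conditional.** Group the sets $A_i$ by dyadic mass. There are $O(d)$ groups, so one has total mass at least $2e^{-ad}$. Let it contain $N$ sets. Then $N\ge Ke^{-2ad}$, and each of its sets has mass at least $e^{-ad}/N$.

Put $m=\lceil Ne^{-3ad}\rceil$, so that $ne^{\varepsilon d/2}\le m\le2Ne^{-3ad}$. For a uniformly random $m$-subset $I$ of this group, let

$$q^I=\frac1m\sum_{i\in I}p|_{A_i}\le e^{4ad}p.$$

Thus $q^I\in\mathcal C_\eta(p)$.

Let $I_0$ index the sets hit by the sample. Given the sample, $I$ is uniform among the $m$-subsets containing $I_0$. So each other index belongs to $I$ with probability at most $m/N$. For $U=\bigcup_{i\in I\setminus I_0}D_i$, we obtain

$$q_t^I(U)\ge(1-n/m)(1-2a),\qquad\mathbb E\hat P(U)\le\frac mNe^{2ad}\le2e^{-ad}.$$

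For large $d$, the risk averaged over $I$ is at least $1-\varepsilon$. Some $I$ attains this bound. ∎

### A.6 From Total Variation to Scores

*Proof of Proposition 4.5.* Let $v=\nabla\log(q_u/\hat q_u)$ and $R=\operatorname{div}v+\langle v,\nabla\log\hat q_u\rangle$. Integration by parts gives $\int R\,\hat q_u=0$ and $\int R\,q_u=-\mathrm{FI}(q_u\|\hat q_u)$.

Tweedie's formula and its derivative give

$$|v|\le2\sqrt d/u,\qquad|\operatorname{div}v|\le d/u^2,\qquad|\nabla\log\hat q_u(y)|\le(|y|+\sqrt d)/u.$$

So $\int R^2(q_u+\hat q_u)\le C_t^2d^2/2$ for a suitable $C_t$ and all $u\ge t$. By Cauchy–Schwarz and data processing,

$$\mathrm{FI}(q_u\|\hat q_u)=\int R\,(\hat q_u-q_u)\le C_t\,d\sqrt{\mathrm{TV}(q_t,\hat q_t)}.\qquad∎$$

## B Illustrative Examples

Say that $\mu$ satisfies $\mathrm{LSI}(c)$ if $\mathrm{Ent}_\mu(f^2)\le2c\int|\nabla f|^2d\mu$ for all smooth $f$. The measure may be singular.

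**Proposition B.1 (Mixtures).** *Fix $t,c,\varepsilon>0$. For all small $\kappa>0$ and large $d$, every mixture $p$ of $N$ priors satisfying $\mathrm{LSI}(c)$ has $K_t(p,\kappa)\le Ne^{\varepsilon d}$. If the weights are equal and the component can be decoded from $X_t$ with probability at least $3/4$, then also $K_t(p,\kappa)\ge N/20$.*

*Proof.* **One component.** Under $\mathrm{LSI}(c)$, the heat flow contracts relative entropy (Chen et al., 2022):

$$\mathrm{KL}(\rho_t\|\mu_t)\le\frac c{c+t}\,\mathrm{KL}(\rho\|\mu).$$

Suppose $\sigma_{t,K}(\mu)>e^{-\kappa d}$. Take $A$ from Lemma A.6, and put $\rho=\mu|_A$ and $h=\log(1/\mu(A))$. Since $\rho_t/\mu_t=T_t\mathbf 1_A/\mu(A)$, (F3) gives

$$(1-a)(h-ad)-1\le\mathrm{KL}(\rho_t\|\mu_t)\le\frac c{c+t}\,h.$$

For small $a$, this forces $\log K\le h+ad\le\varepsilon d$.

**Several components.** Require $f$ to be orthogonal, under each component, to that component's right singular functions with singular value above $e^{-\kappa d}$. This imposes at most $Ne^{\varepsilon d}$ linear constraints. Conditioning also on the component can only increase the norm of a conditional expectation. So $\|T_tf\|\le e^{-\kappa d}\|f\|$, and the min–max principle gives the upper bound.

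**Lower bound.** Condition on $X_0\in S$, with $S$ and $K$ as in Definition 4.1. Each label now has probability at most $2/N$, and decoding succeeds with probability at least $1/2$. Discard the decoding regions $D_i$ of mass above $8/N$. This lowers the success probability by at most $1/4$. Let $h_i(x)$ be the probability of label $i$ given $X_0=x$. For unit vectors $\psi,\phi$, Cauchy–Schwarz gives $\sum_i\langle h_i,\psi\rangle^2\le2/N$ and $\sum_i\langle\mathbf 1_{D_i},\phi\rangle^2\le8/N$. Also $\sum_i\|\mathbf 1_{D_i}\|\|h_i\|\le1$. Splitting the singular value decomposition after $K$ terms yields

$$\tfrac14\le\sum_i\langle\mathbf 1_{D_i},T_th_i\rangle\le4K/N+e^{-\kappa d}.\qquad∎$$

For $N=e^{Rd}$ decodable components of equal weight, the threshold of Corollary 4.4 is therefore exactly $R$, whatever the shapes of the components. For the uniform prior on the sphere of radius $\sqrt d$, the threshold is zero, although $I(X_0;X_t)=\frac d2\log(1+1/t)+o(d)$.
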